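\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,paralist}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newtheorem*{remark}{Remark}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\fr}{fr}

\title{\large Stochastic Equicontinuity without Smoothness Conditions\\ in Recursive Time Series Models}
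\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I prove that every bounded class of functions that is semialgebraic, or definable in an o-minimal structure, satisfies Donsker's theorem for every stable affine stochastic recursion with a second logarithmic moment. This covers ARMA, GARCH, and random coefficient models. The innovations may be discrete or singular, the stationary law may charge the discontinuities of the functions, and the process need not be mixing. The result extends to unbounded classes and to some non-affine recursions. The moment condition is necessary for autoregressions, and geometric moment contraction cannot replace the recursive structure.
\end{abstract}

\section{Introduction}

With independent data, stochastic equicontinuity can often be read off the objective function, because a bounded, suitably measurable Vapnik--\v{C}ervonenkis (VC) class is a Donsker class under every distribution. The theory for time series models has needed smoothness of the distribution as well. VC classes remain Donsker under absolute regularity \citep{arconesyu1994}, but this property is usually derived from an innovation density, and it fails for an autoregression with Bernoulli innovations \citep{andrews1984}. \citet{hagemann2014} replaces mixing by a coupling condition on the functions in the class. To verify it for indicators, he assumes Lipschitz continuous conditional distribution functions. Other results that avoid mixing require conditional densities \citep{wu2008}, a H\"older continuous distribution function \citep{berkesetal2009}, or H\"older continuous conditional expectations \citep{phandoidaenrichter2022}. The weakest conditions I know of are those of \citet{dehlingetal2014} and \citet{durieu2013}. They need brackets of smooth functions with controlled norms, which for orthants they obtain from a logarithmic modulus of continuity of the distribution function.

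I show that none of these conditions is needed for a large class of models of the form
\begin{equation}\label{eq:rec}
\xi_i=\varphi(\xi_{i-1},\varepsilon_i),
\end{equation}
where $\xi_i\in\R^d$ and the innovations $(\varepsilon_i)_{i\in\mathbb{Z}}$ are iid. The class includes all stable affine recursions $\xi_i=A_i\xi_{i-1}+B_i$. In these models, a second logarithmic moment gives Donsker's theorem for every bounded parametric family that can be written with finitely many arithmetic operations, exponentials, logarithms, indicators, and suprema. If some fractional moment exists, Hagemann's coupling condition holds automatically for all such families.

The usual way to couple indicators is to show that $\xi_i$ is rarely close to the boundary of a set. Bounds of this kind are known near hyperplanes for invertible affine maps \citep{aounguivarch2020} and near algebraic varieties for similarities \citep{benardetal2025}, under irreducibility and moment assumptions. They are false in the generality considered here. I use instead the splitting method of \citet{dubinsfreedman1966}, which was developed for half-lines and monotone maps; see \citet{bhattacharyamajumdar1999} for an abstract version. The main new step is a geometric argument that makes splitting work for all the families just described, without monotonicity, invertibility, or irreducibility.

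Throughout, $|\cdot|$ is the Euclidean norm, $\Vert\cdot\Vert_p$ is the $L^p$ norm, $\lip$ is the Lipschitz constant, and $\prob^*$ is outer probability. The letter $M$ stands for a finite constant that can change from line to line.

\section{Stochastic Equicontinuity in Recursive Models}

Write $\pi$ for the stationary law of \eqref{eq:rec}, and put $\pi f=\ev f(\xi_0)$ and $\rho(f)=\Vert f(\xi_0)\Vert_2$. The sequential empirical process is
\[
\nu_n(s,f)=n^{-1/2}\sum_{1\le i\le ns}\bigl(f(\xi_i)-\pi f\bigr),\qquad 0\le s\le1,
\]
and $\nu_nf=\nu_n(1,f)$. Stochastic equicontinuity on a class $\cF$ means that
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\prob^*\biggl(\sup_{f,g\in\cF:\rho(f-g)<\delta}|\nu_n(f-g)|>\eta\biggr)=0\qquad\text{for all }\eta>0.
\]
Three groups of models motivate the results.

\begin{example}[ARMA models]\label{ex:arma}
A causal ARMA or vector ARMA process is a linear function of a state $\xi_i=A\xi_{i-1}+B\varepsilon_i$, where $A$ has spectral radius less than one. The difficulty is already present for $Y_i=aY_{i-1}+\varepsilon_i$ with $0<a\le1/2$ and Bernoulli innovations. This process is not strongly mixing. The pair $(Y_{i-1},Y_i)$ lies on two lines, and each of them is the discontinuity set of a function $1\{Y_i\le\theta_1+\theta_2Y_{i-1}\}$ that appears in quantile autoregression.
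\end{example}

\begin{example}[Volatility and random coefficient models]\label{ex:garch}
In a GARCH model $Y_i=\sigma_i\varepsilon_i$, a vector of squared volatilities and squared returns follows an affine recursion with iid coefficients $(A_i,B_i)$. Asymmetric GARCH, random coefficient autoregressive, and quantile autoregressive models have representations of the same type. The matrices $A_i$ are often singular. If returns are zero with positive probability, the volatility of an ARCH process has atoms.
\end{example}

\begin{example}[Non-affine models]\label{ex:nonaffine}
Max-autoregressions have coordinates $\xi_{i,k}=\max\{B_{i,k},\max_lA_{i,kl}\xi_{i-1,l}\}$ with nonnegative coefficients. Many scalar volatility and growth models have the form \eqref{eq:rec} with $\varphi$ nonlinear but monotone in its first argument.
\end{example}

The functions are described in the language of o-minimality \citep{vandendries1998}. An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, $k\ge1$, with three properties. It contains the zero sets of polynomials. It is closed under complements, finite unions, Cartesian products, and coordinate projections. Its subsets of $\R$ are the finite unions of points and intervals. Fix such a structure and call its members \emph{definable}. A function is definable if its graph is. A family of sets $\{C_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^k$ is definable if $\Theta$ and $\{(\theta,x):x\in C_\theta\}$ are, and a class $\{f_\theta:\theta\in\Theta\}$ of real functions on $\R^d$ is definable if $(\theta,x)\mapsto f_\theta(x)$ is.

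The semialgebraic sets form the smallest such structure. A larger one contains the exponential function, the logarithm, all real powers, and the normal distribution function \citep{speissegger1999}. Compositions, indicators of inequalities, and suprema over definable sets preserve definability, so it can usually be checked by looking at a formula. Definable sets are Borel sets, and definable families are VC classes \citep{laskowski1992}. For a recent statistical use of this fact, see \citet{nguyenetal2026}.

Let $\cX\subseteq\R^d$ be closed; after a translation, $0\in\cX$. Suppose that $\varphi$ is measurable and that each $\varphi(\cdot,e)$ is a Lipschitz map of $\cX$ into itself. Put
\[
\varphi_i=\varphi(\cdot,\varepsilon_i),\qquad \Phi_{i,j}=\varphi_j\circ\dots\circ\varphi_{i+1},\qquad \kappa_i=1+\lip\varphi_i+|\varphi_i(0)|.
\]

\begin{assumption}\label{as:main}\mbox{}
\begin{compactenum}[\upshape(i)]
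\item $\ev\log\kappa_1<\infty$, and $\ev\log\lip\Phi_{0,m}<0$ for some $m\ge1$.
\item For every definable family $\cC$ of subsets of $\R^d$ there is a definable family $\cC'$ with the following property. If $C\in\cC$ and $\Phi$ is a finite, possibly empty, composition of maps $\varphi(\cdot,e)$, then $\Phi^{-1}(C)=C'\cap\cX$ for some $C'\in\cC'$.
\end{compactenum}
\end{assumption}

\begin{remarks}
(i) The first part is the standard condition that the top Lyapunov exponent be negative. It yields the unique stationary solution $\xi_i=\lim_{k\to\infty}\Phi_{i-k,i}(0)$ \citep{elton1990}, which is the process studied below.

(ii) The second part holds for \emph{every} affine recursion: take for $\cC'$ the sets $\{x:Ax+B\in C_\theta\}$, indexed by $(\theta,A,B)$. For the same reason it holds whenever all compositions belong to one definable family of maps.

(iii) Lags of $\xi_i$ and current and lagged functions of $\varepsilon_i$ can be appended to the state of an affine recursion. The result is again affine with a negative Lyapunov exponent. Appended innovations enter $\kappa_i$, but they can first be made bounded by the semialgebraic injection $u\mapsto u/(1+|u|)$.
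\end{remarks}

The following theorem is the main result. All proofs are in the Appendix.

\begin{theorem}\label{t:donsker}
Let Assumption \ref{as:main} hold and let $\cF$ be a definable class. Suppose that either
\begin{compactenum}[\upshape(a)]
\item $\cF$ is uniformly bounded and $\ev(\log\kappa_1)^2<\infty$, or
\item for some $r>0$ we have $\sup_{f\in\cF}|f(x)|\le M(1+|x|)^r$, $\ev\kappa_1^{2r}<\infty$, and $\ev(\lip\Phi_{0,m})^{2r}<1$ for some $m\ge1$.
\end{compactenum}
Then $(\cF,\rho)$ is totally bounded and $\nu_n$ is stochastically equicontinuous on $\cF$. Moreover, $\nu_n(\cdot,\cdot)$ converges weakly in $\ell^\infty([0,1]\times\cF)$ to a tight centered Gaussian process whose covariance between $(s,f)$ and $(s',g)$ is the absolutely convergent series
\[
\min\{s,s'\}\sum_{k\in\mathbb{Z}}\cov\bigl(f(\xi_0),g(\xi_k)\bigr).
\]
\end{theorem}

Behind this theorem is a bound on the memory of $f(\xi_i)$. Let $\xi_n'$ be the version of $\xi_n$ obtained when $\varepsilon_0,\varepsilon_{-1},\dots$ are replaced by independent copies.

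\begin{theorem}\label{t:coupling}
Let Assumption \ref{as:main} hold, let $\cF$ be a uniformly bounded definable class, and put $\gamma_n=\sup_{f\in\cF}\Vert f(\xi_n)-f(\xi_n')\Vert_1$.
\begin{compactenum}[\upshape(i)]
\item If $\ev(\log\kappa_1)^2<\infty$, then $\sum_n\gamma_n<\infty$.
\item If $\ev\kappa_1^s<\infty$ for some $s>0$, then $\gamma_n=O(\alpha^n)$ for some $\alpha\in(0,1)$.
\end{compactenum}
\end{theorem}

\begin{remark}
The conclusion of (ii) is what \citet{hagemann2014} assumes, both for $\cF$ and for the functions that bound its brackets. Lemma \ref{l:brackets} provides polynomially many brackets from a single definable class. His conditions are therefore met, with constants that do not depend on the bracket size, and in case (ii) his theorem strengthens equicontinuity in probability to equicontinuity in every moment.
\end{remark}

The next result shows that the moment condition in (a) is exact. It also shows that smoothness cannot be dropped for general processes with the geometric moment contraction property $\Vert\xi_n-\xi_n'\Vert_q=O(\beta^n)$, $\beta<1$.

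\begin{proposition}\label{p:sharp}\mbox{}
\begin{compactenum}[\upshape(i)]
\item Let $\xi_i=A\xi_{i-1}+\varepsilon_i$, where $A$ is invertible with spectral radius less than one and $\ev\log(1+|\varepsilon_0|)<\infty$. If $\ev\log^2(1+|\varepsilon_0|)=\infty$, then there is a bounded semialgebraic $f$ for which $\nu_nf$ is not bounded in probability.
\item Let $\varepsilon_i=\pm1$ with equal probabilities. For any positive numbers $b_j$ there are summable $a_j\in(0,b_j]$ such that $\xi_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$ has a continuous distribution function and $\nu_nf$ is not bounded in probability for $f(x)=1\{x>0\}$.
\end{compactenum}
\end{proposition}

In both cases stochastic equicontinuity fails on $\{\theta f:0\le\theta\le1\}$. I now return to the examples.

\begin{example}[ARMA models, continued]
Every bounded definable class of functions of $(Y_i,\dots,Y_{i-h})$ is Donsker if $\ev\log^2(1+|\varepsilon_0|)<\infty$. For a causal AR($p$) process with $p\ge1$ and nonzero last coefficient, the companion matrix is invertible, so by Proposition \ref{p:sharp}(i) this condition is also necessary. For classes that grow like $|x|^r$, it suffices that $\ev|\varepsilon_0|^{2r}<\infty$, as with independent data.
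\end{example}

\begin{example}[Volatility and random coefficient models, continued]
A GARCH($p,q$) model with positive intercept and $\ev\varepsilon_0^2=1$ has a strictly stationary solution exactly when its top Lyapunov exponent is negative \citep{bougerolpicard1992}. Here $\ev\kappa_1<\infty$, and the returns are semialgebraic functions of the augmented state. Theorems \ref{t:donsker}(a) and \ref{t:coupling}(ii) thus apply to every strictly stationary GARCH process, including integrated ones, with no further condition. The other models in Example \ref{ex:garch} need only a negative Lyapunov exponent and the stated moment of $\kappa_1$. ARMA-GARCH models with an autoregressive part are not covered by this argument, because their iterates contain a growing number of square roots. I do not know whether the conclusions hold for all of them.
\end{example}

\begin{example}[Non-affine models, continued]
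Compositions of max-autoregressive maps are max-autoregressive, so Assumption \ref{as:main}(ii) holds. It also holds if $d=1$ and the maps are monotone, even if they are not definable. Indeed, the members of a definable family of subsets of $\R$ are unions of boundedly many intervals, and preimages under monotone maps keep this bound.
\end{example}

\begin{example}[Objective functions]
The four applications of \citet{hagemann2014} are quantilograms, robust location estimators, tests of stochastic dominance for regression residuals, and censored quantile regression. All four classes are semialgebraic. In the models above they are stochastically equicontinuous without Lipschitz distribution functions, bounded parameter sets, or conditionally independent censoring. Theorem \ref{t:donsker}(b) with $r=1$ allows unbounded covariates in the last of them. The class of all half-spaces, which underlies Tukey depth and maximum score estimation, is covered as well. A delta method step may still require differentiability of $\theta\mapsto\pi f_\theta$, but statistics of Kolmogorov--Smirnov type need nothing more.
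\end{example}

\appendix
\section*{Appendix}
\section{Proofs}

Both theorems use a division of the innovations into iid cycles. \citet{levental1988} uses cycles for empirical processes of Harris chains, and \citet{alsmeyerfuh2001} use ladder epochs for iterated random functions. As in the latter paper, the state itself does not regenerate here.

Take $m$ from Assumption \ref{as:main}, or from condition (b) if that condition is assumed. Block $j$ consists of the periods $(j-1)m<i\le jm$. Let $K_j$ be the product of the $\kappa_i$ over block $j$. A composition $\Phi$ of consecutive maps within this block satisfies $\lip\Phi\le K_j$ and $1+|\Phi(x)|\le K_j(1+|x|)$. For $c>0$ and $R\ge1$, put
\[
Z_j=c+\log\bigl(\lip\Phi_{(j-1)m,jm}+K_j/R\bigr),\qquad U_j=Z_1+\dots+Z_j.
\]
Then $-\log R\le Z_j\le c+\log(2K_j)$ and $K_j\le Re^{Z_j}$. By monotone convergence we can fix a small $c$ and a large $R$ such that $\ev Z_1<0$ and, under (b), $\ev e^{2rZ_1}<1$. The function $V(x)=\log^+(|x|/R)$ satisfies
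\begin{equation}\label{eq:lindley}
V\bigl(\Phi_{(j-1)m,jm}(x)\bigr)\le\bigl(V(x)+Z_j\bigr)^+.
\end{equation}
Hence $V(\xi_{jm})\le W_j$, where $W_j=\sup_{k\ge0}(Z_{j-k+1}+\dots+Z_j)$ is the stationary solution of $W_j=(W_{j-1}+Z_j)^+$.

Call $jm$ a \emph{renewal time} if $W_j=0$. The innovations between two consecutive renewal times form a \emph{cycle}. The chain $W$ has a positive recurrent atom at zero. Under $\prob^0=\prob(\,\cdot\mid W_0=0)$, the two-sided sequence of cycles is therefore iid, and each cycle is distributed as $(\varepsilon_1,\dots,\varepsilon_{m\tau})$, where $\tau=\min\{j\ge1:U_j\le0\}$. If $\ev(\log\kappa_1)^2<\infty$, then $\ev Z_1^2$, $\ev\tau^2$, and $\ev W_0$ are finite. If $\ev\kappa_1^s<\infty$ for some $s>0$, then $Z_1$, $\tau$, and $W_0$ have exponential tails. For these facts see \citet[Chapters VI and X]{asmussen2003} and \citet[Chapter 3]{gut2009}.

Under $\prob^0$, denote the renewal times by $T_k$, with $T_0=0$. Put $\tau_k=(T_k-T_{k-1})/m$ and $\Psi_k=\Phi_{T_{k-1},T_k}$. The \emph{cycle maps} $\Psi_k$ are iid. Because $U_\tau\le0$, they satisfy $\lip\Psi_k\le e^{-c}$, and by \eqref{eq:lindley} they map $\{x\in\cX:|x|\le R\}$ into itself. The states $\xi_{T_k}=\lim_j\Psi_k\circ\dots\circ\Psi_{k-j}(0)$ have a common law $\mu$ with compact support $\cS$. Invariance of $\mu$, Fubini's theorem, and continuity give $\Psi_k(\cS)\subseteq\cS$ almost surely. By stationarity, under $\prob$ the state lies in $\cS$ at all renewal times almost surely. Finally, Kac's formula gives
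\begin{equation}\label{eq:kac}
\ev^0\sum_{i=1}^{T_1}h(\xi_i)=m\,\ev\tau\,\pi h
\end{equation}
for nonnegative or $\pi$-integrable $h$.

\begin{proof}[Proof of Theorem \ref{t:donsker}]
The proof has four steps. It uses Theorem \ref{t:coupling} and Lemmas \ref{l:split}, \ref{l:brackets}, and \ref{l:max}, which are proved below independently of it.

Let $\cG$ be the class from Lemma \ref{l:brackets} and let $\cH=\{g-g':g,g'\in\cG\}$. Both are definable and have an envelope $F(x)=M(1+|x|)^r\ge1$, with $r=0$ in case (a). Under $\prob^0$, the variables
\[
G_k=\sum_{T_{k-1}<i\le T_k}\ \sup_{y\in\cS}F\bigl(\Phi_{T_{k-1},i}(y)\bigr)
\]
are iid and square integrable. In case (a) this holds because $G_k\le M\tau_k$. In case (b), \eqref{eq:lindley} shows that a path started in $\cS$ satisfies $1+|x|\le K_j(1+Re^{U_{j-1}})\le2R^2e^{U_j}$ during block $j\le\tau$. Thus $\Vert G_1\Vert_2\le M\sum_{j\ge1}(\ev e^{2rZ_1})^{j/2}<\infty$. In particular, $\pi F^2<\infty$ by \eqref{eq:kac}.

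\emph{Step 1: Reduction to finite classes and to cycles.} Apply Lemma \ref{l:brackets} with $dQ=F\,d\pi$. It covers $\cF$ by polynomially many (in $n$) brackets $[l,u]$ with $\pi(F(u-l))\le1/n$. These satisfy $\pi(u-l)\le1/n$ and $\rho(u-l)^2\le2/n$, so $(\cF,\rho)$ is totally bounded. I will show that, for every sequence $\delta_n\to0$,
\begin{equation}\label{eq:goal}
\sup_{0\le s\le1}\ \sup_{f,g\in\cF:\rho(f-g)<\delta_n}|\nu_n(s,f-g)|\to0\quad\text{in outer probability.}
\end{equation}
This implies stochastic equicontinuity.

If $f\in[l,u]$ and $g\in[l',u']$, then $\nu_n(s,f-g)\le\nu_n(s,u-l')+2n^{-1/2}$. By symmetry in $f$ and $g$, it suffices to prove $\sup_s\max_{h\in\cH_n}|\nu_n(s,h)|\to_p0$ for sets $\cH_n\subseteq\cH$ of polynomial size with $\max_{h\in\cH_n}\rho(h)\to0$. It also suffices to do this under $\prob^0$. Indeed, the observations up to the first nonnegative renewal time $T$ contribute $O_p(n^{-1/2})$, the time $T$ is finite, and $\{T=jm\}\subseteq\{W_j=0\}$ for each $j$. In Steps 1--3, expectations are now taken under $\prob^0$.

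Put $\Lambda_kh=\sum_{T_{k-1}<i\le T_k}h(\xi_i)$. By \eqref{eq:kac}, the centered sum over cycle $k$ is
\[
\Lambda_kh-m\tau_k\,\pi h=(\Lambda_kh-\ev\Lambda_kh)-m(\tau_k-\ev\tau)\,\pi h.
\]
The partial sums of the last term over at most $n$ cycles are uniformly $o_p(\sqrt n)$, by Kolmogorov's inequality and $|\pi h|\le\rho(h)$. An incomplete cycle contributes at most $(1+\pi F)\max_{k\le n+1}G_k=o_p(\sqrt n)$. For a sequence $\Gamma=(\Gamma_k)$ of random signed measures, define the seminorm
\[
[\Gamma]_n=n^{-1/2}\,\ev\max_{N\le n}\max_{h\in\cH_n}\biggl|\sum_{k=1}^N(\Gamma_kh-\ev\Gamma_kh)\biggr|.
\]
It remains to show that $[\Lambda]_n\to0$.

\emph{Step 2: Approximation by finitely many cycles.} Fix $y_0\in\cS$. Define $\Lambda_k^j$ like $\Lambda_k$, but start the path at $\Psi_{k-1}\circ\dots\circ\Psi_{k-j}(y_0)$ instead of $\xi_{T_{k-1}}$. Then $\Lambda_k^j$ depends only on cycles $k-j,\dots,k$. Both starting points lie in $\Psi_{k-1}\circ\dots\circ\Psi_{k-j}(\cS)$.

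Condition on cycle $k$, let $\Phi=\Phi_{T_{k-1},i}$ for a period $i$ in this cycle, and put $b=\sup_{\cS}F\circ\Phi$. For $y,y'\in\cS$,
\begin{equation}\label{eq:layer}
|h(\Phi(y))-h(\Phi(y'))|=\int_{-b}^b\bigl|1\{h(\Phi(y))>t\}-1\{h(\Phi(y'))>t\}\bigr|\,dt.
\end{equation}
The sets $\{h>t\}$ with $h\in\cH$ and $t\in\R$ form a definable family. By Lemma \ref{l:split}, the conditional mean of \eqref{eq:layer} at the two starting points is at most $Mb\alpha^j$. Summing over $i$ bounds the conditional mean of $|\Lambda_kh-\Lambda_k^jh|$ by $MG_k\alpha^j$. Since also $|\Lambda_kh-\Lambda_k^jh|\le2G_k$,
\begin{equation}\label{eq:approx}
\sup_{h\in\cH}\Vert\Lambda_kh-\Lambda_k^jh\Vert_2\le M\alpha^{j/2}.
\end{equation}
Moreover, for every $b>0$, \eqref{eq:kac} gives
\[
\ev(\Lambda_1h)^2\le\ev\bigl(G_1\Lambda_1|h|\bigr)\le b\,m\,\ev\tau\,\rho(h)+\ev G_1^21\{G_1>b\}.
\]
Therefore $\sigma_n:=\max_{h\in\cH_n}\Vert\Lambda_1h\Vert_2\to0$.

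\emph{Step 3: Telescoping.} Fix $J$, let $q=\lceil\log^2n\rceil>J$, and write
\[
\Lambda_k=(\Lambda_k-\Lambda_k^q)+\Lambda_k^q1\{G_k>q\}+\Lambda_k^J1\{G_k\le q\}+\sum_{j=J}^{q-1}(\Lambda_k^{j+1}-\Lambda_k^j)1\{G_k\le q\}.
\]
By \eqref{eq:approx}, the first term has seminorm at most $M\sqrt n\,|\cH_n|\,\alpha^{q/2}\to0$.

For the second term, group the cycles into $\lceil n/q\rceil$ consecutive runs of length $q$. The sums over the even runs are iid, and so are the sums over the odd runs. Let $H$ be the sum of $G_k1\{G_k>q\}$ over a run, and put $e_q=\ev G_1^21\{G_1>q\}\to0$. Independence gives
\[
\ev H^2\le qe_q+q^2(e_q/q)^2=o(q).
\]
By Lemma \ref{l:max}(i), the complete runs contribute at most $Mn^{-1/2}\lceil n/q\rceil^{1/2}\Vert H\Vert_2=o(1)$ to the seminorm. An incomplete run contributes the same order, because the mean of the largest of the variables $H$ is at most $\lceil n/q\rceil^{1/2}\Vert H\Vert_2$.

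The third term is iid along each residue class of $k$ modulo $J+1$. The $j$th summand of the fourth is iid along each residue class modulo $j+2$. Apply Lemma \ref{l:max}(ii) to each class, with $H_k=G_k1\{G_k\le q\}$, and use \eqref{eq:approx}. These two terms have total seminorm at most
\[
M(J+1)(\sigma_n+\alpha^{J/2})^{1/2}+M\sum_{j\ge J}(j+2)\alpha^{j/4}+Mq^3n^{-1/6}.
\]
Let $n\to\infty$ and then $J\to\infty$ to obtain \eqref{eq:goal}.

\emph{Step 4: The limit.} Return to $\prob$. Let $f$ be a finite linear combination of members of $\cF$, and put
\[
u_k=\ev\bigl(f(\xi_k)-\pi f\mid\varepsilon_0,\varepsilon_{-1},\dots\bigr)=\ev\bigl(f(\xi_k)-f(\xi_k')\mid\varepsilon_0,\varepsilon_{-1},\dots\bigr).
\]
I claim that
\begin{equation}\label{eq:proj}
\sum_{k\ge1}\Vert f(\xi_k)-f(\xi_k')\Vert_1<\infty\qquad\text{and}\qquad\sum_{k\ge1}\Vert F(\xi_0)u_k\Vert_1<\infty.
\end{equation}
In case (a), this follows from Theorem \ref{t:coupling}(i). In case (b), truncate $f$ at $\pm b$ and apply Theorem \ref{t:coupling}(ii) to the indicators of the sets $\{f>t\}$. This gives $\Vert f(\xi_k)-f(\xi_k')\Vert_1\le M(b\alpha^k+1/b)$, which decays geometrically for $b=\alpha^{-k/2}$. Next, with $L_k=\lip\Phi_{0,k}$, we have $|\xi_k|\le|\xi_k'|+L_k(|\xi_0|+|\xi_0'|)$, and $\ev L_k^r=O(\beta^k)$ for some $\beta<1$ by submultiplicativity. Hence $|u_k|\le M+M\beta^kF(\xi_0)$, so that $\Vert u_k\Vert_2\le M\Vert u_k\Vert_1^{1/2}+M\beta^k$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:proj}.

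By \citet{dedeckerrio2000}, a centered, square integrable, stationary ergodic sequence $X_k$ adapted to a stationary filtration $(\mathcal{A}_k)$ satisfies the invariance principle with variance $\sum_{k\in\mathbb{Z}}\ev X_0X_k$ if $\sum_{k\ge1}X_0\ev(X_k\mid\mathcal{A}_0)$ converges in $L^1$. The second part of \eqref{eq:proj} gives this condition for $X_k=f(\xi_k)-\pi f$, as well as absolute convergence of the covariance series. By the first part, replacing all innovations before a time interval by independent copies changes the sum over that interval by $O(1)$ in $L^1$. Increments over disjoint intervals are therefore asymptotically independent. With the Cram\'er--Wold device, this proves the asserted convergence for each finite subset of $\cF$. Total boundedness and \eqref{eq:goal} extend it to $\cF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:coupling}]
As in \eqref{eq:layer}, it suffices to consider indicators of sets $C$ in a definable family. Let $W'$ be the version of $W$ that belongs to $\xi'$, and let $J$ be the first $j\ge1$ with $\max\{W_0,W_0'\}+U_j\le0$. Then $W_j=W_j'$ for all $j\ge J$. Both $\xi$ and $\xi'$ therefore lie in $\cS$ at every renewal time from $mJ$ on.

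Let $T$ be the last renewal time not exceeding $n$. The event $\{T=jm\}$ is the intersection of $\{W_j=0\}$ with an event determined by later innovations. Given $T$ and the innovations after $T$, the cycles before $T$ are thus iid with their usual law. Number them backward, with maps $\Psi_1,\Psi_2,\dots$ and lengths $m\tau_1,m\tau_2,\dots$, and put $k=\lfloor n/(6m\ev\tau)\rfloor$. If each of $mJ$, $n-T$, and $m(\tau_1+\dots+\tau_k)$ is at most $n/3$, then both $\xi_n$ and $\xi_n'$ belong to $\Phi_{T,n}\circ\Psi_1\circ\dots\circ\Psi_k(\cS)$. Lemma \ref{l:split} gives, uniformly in $C$,
\begin{align*}
\prob\bigl(1_C(\xi_n)\ne1_C(\xi_n')\bigr)\le M\alpha^k&+\prob(mJ>n/3)+\prob(n-T>n/3)\\
&+\prob(\tau_1+\dots+\tau_k>2k\ev\tau).
\end{align*}
In addition,
\begin{gather*}
\prob(J>j)\le2\,\prob\bigl(W_0>j|\ev Z_1|/2\bigr)+\prob\bigl(U_j>j\ev Z_1/2\bigr),\\
\prob(n-T>n/3)\le\sum_{j\ge n/(3m)-1}\prob(\tau>j).
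\end{gather*}
In case (i), all of these bounds are summable, by $\ev W_0<\infty$, $\ev\tau^2<\infty$, and the Hsu--Robbins theorem for the sums of the $Z_j$ and of the $\tau_j$. In case (ii), they are exponentially small by the exponential tails and Chernoff's bound.
\end{proof}

\begin{lemma}\label{l:split}
Let Assumption \ref{as:main} hold, let $\cC$ be a definable family, and let $\Psi_1,\Psi_2,\dots$ be iid cycle maps. There are $M<\infty$ and $\alpha\in(0,1)$ such that
\[
\prob\bigl(1_C\circ\Phi\circ\Psi_1\circ\dots\circ\Psi_j\text{ is not constant on }\cS\bigr)\le M\alpha^j
\]
for all $j\ge0$, all $C\in\cC$, and all finite compositions $\Phi$ of maps $\varphi(\cdot,e)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:split}]
The event is the projection of a measurable set along $\cS\times\cS$, so it is measurable once the probability space is completed. Take $\cC'$ from Assumption \ref{as:main}(ii), and let $a$ be the radius that Lemma \ref{l:ball} below provides for $\cS$ and $\cC'$. Since $\cS$ is the compact support of $\mu$, the open balls $B(x,a/2)$ satisfy $p:=\inf_{x\in\cS}\mu(B(x,a/2))>0$. Choose $\ell\ge1$ with $2Re^{-c\ell}<a/2$.

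Let $\Psi$ be a composition of $\ell$ independent cycle maps. The set $\Psi(\cS)$ has diameter less than $a/2$. If $Y\sim\mu$ is independent of $\Psi$, this set contains $\Psi(Y)\sim\mu$. Hence
\[
\prob\bigl(\Psi(\cS)\subseteq\cS\cap B(x,a)\bigr)\ge p\qquad\text{for every }x\in\cS.
\]
By Lemma \ref{l:ball}, for every $C'\in\cC'$ the function $1_{C'}\circ\Psi$ is constant on $\cS$ with probability at least $p$.

Given $\Psi_1,\dots,\Psi_j$, the function $1_C\circ\Phi\circ\Psi_1\circ\dots\circ\Psi_j$ agrees on $\cX$ with $1_{C'}$ for some $C'\in\cC'$. The next $\ell$ maps therefore make it constant on $\cS$ with conditional probability at least $p$. Once it is constant it stays so, because the cycle maps send $\cS$ into itself. The probability in the lemma is thus at most $(1-p)^{\lfloor j/\ell\rfloor}$.
\end{proof}

The next lemma takes the place of all smoothness conditions. The set $\cS$ in it need not be definable, and in applications it can be a fractal.

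\begin{lemma}\label{l:ball}
Let $\cS\subseteq\R^d$ be nonempty and let $\cC$ be a definable family. There is an $a>0$ such that, for every $C\in\cC$, the function $1_C$ is constant on $\cS\cap B(x,a)$ for some $x\in\cS$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:ball}]
I use three facts. The first two are in \citet[Chapters 3 and 4]{vandendries1998}. For the third, which rests on \citet{markersteinhorn1994}, see \citet{lionspeissegger2004} and \citet{vandendries2005}.
\begin{compactenum}[(1)]
\item A definable set is a finite disjoint union of definable cells, and a cell of dimension $k$ is homeomorphic to $\R^k$.
\item If $A$ is definable and nonempty, its frontier $\fr A=\bar A\setminus A$ satisfies $\dim\fr A<\dim A$. In particular, $\dim\bar A=\dim A$.
\item If nonempty compact sets of dimension at most $k$ belong to one definable family and converge in the Hausdorff metric, then their limit is definable and has dimension at most $k$.
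\end{compactenum}

Consider all pairs of an open ball $O$ that meets $\cS$ and a definable set $N\supseteq\cS\cap O$. Choose a pair for which $k=\dim N$ is as small as possible. We may take $N$ to be a bounded cell. To see this, decompose $N\cap O$ into cells. The frontiers of these cells and the cells of dimension less than $k$ form a definable set of dimension less than $k$. By minimality, some $x\in\cS\cap O$ lies outside this set. Then $x$ belongs to a $k$-dimensional cell and to the closure of no other cell. Replace $N$ by that cell and $O$ by a small ball around $x$.

Suppose that the lemma is false. Then there are $C_j\in\cC$ such that $1_{C_j}$ is not constant on $\cS\cap B(x,1/j)$ for any $x\in\cS$. Let $E_j$ be the closure of $\fr(N\cap C_j)\cup\fr(N\setminus C_j)$. The $E_j$ are compact subsets of $\bar N$. They belong to one definable family and have dimension less than $k$.

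Fix $x\in\cS\cap O$ and a connected neighborhood $N'$ of $x$ in $N$. For large $j$ we have $\cS\cap B(x,1/j)\subseteq N'$, so $N'$ meets both $N\cap C_j$ and $N\setminus C_j$. Being connected, it contains a point in the closure of both sets, and such a point lies in $E_j$. By (1), $N'$ can be taken arbitrarily small. Hence $E_j$ is eventually nonempty and the distance from $x$ to $E_j$ tends to zero.

A subsequence of $(E_j)$ converges in the Hausdorff metric, and its limit contains every $x\in\cS\cap O$. By (3), the limit is definable and has dimension less than $k$. This contradicts the choice of $k$.
\end{proof}

The following lemma is a version for functions of the o-minimal cutting lemma, and its proof uses the same method \citep{basu2010,chernikovetal2020}. Distribution-free brackets for half-spaces are studied by \citet{duttaetal2022}. What matters here is that the brackets are themselves definable.

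\begin{lemma}\label{l:brackets}
Let $\cF$ be a definable class with a finite Borel envelope $F$. There are a definable class $\cG\supseteq\cF$ with envelope $F$ and constants $M$ and $v$ with the following property. For every measure $Q$ with $0<QF<\infty$ and every $\eta\in(0,1]$, the class $\cF$ is covered by at most $M\eta^{-v}$ brackets $[l,u]=\{f:l\le f\le u\}$ with $l,u\in\cG$ and $Q(u-l)\le\eta\,QF$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:brackets}]
I first prove a claim. For every definable $E\subseteq\R^k\times\R^{k'}$ there are a definable family $\mathcal{D}$ and constants $M$ and $w$ such that, for any $z_1,\dots,z_N\in\R^{k'}$, the space $\R^k$ is covered by at most $MN^w$ members of $\mathcal{D}$ on each of which all functions $1_E(\cdot,z_i)$ are constant.

The case $k=0$ is trivial. For $k\ge1$, write $\theta=(\theta',t)$ with $t\in\R$. By cell decomposition, the sets $\{t:(\theta',t,z)\in E\}$ have boundedly many boundary points, and these are among the values of finitely many definable functions $g_a(\theta',z)$. Consider the sets
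\[
\{g_a(\theta',z)\},\quad\bigl(g_a(\theta',z),g_{a'}(\theta',z')\bigr),\quad\bigl(-\infty,g_a(\theta',z)\bigr),\quad\bigl(g_a(\theta',z),\infty\bigr).
\]
Denote them by $I(\theta',y)$, where the label $y$ records $z,z',a,a'$ and the type of set. There are $O(N^2)$ labels with $z,z'\in\{z_1,\dots,z_N\}$. For each $(\theta',t)$, one of these labels is such that $t\in I(\theta',y)$ and all $1_E(\theta',\cdot,z_i)$ are constant on $I(\theta',y)$. Apply the induction hypothesis to the definable set
\[
\bigl\{(\theta',(y,z,e)):1_E(\theta',t,z)=e\text{ for all }t\in I(\theta',y)\bigr\}
\]
and the $O(N^3)$ points $(y,z_i,e)$ with $e\in\{0,1\}$. Given $(\theta',t)$ and its label $y$, let $D'$ be a member of the resulting cover that contains $\theta'$. Then $\{(\vartheta,s):\vartheta\in D',\,s\in I(\vartheta,y)\}$ contains $(\theta',t)$, and all $1_E(\cdot,z_i)$ are constant on it. These sets belong to one definable family and their number is polynomial in $N$. This proves the claim.

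Now let $\cF=\{f_\theta:\theta\in\Theta\}$ and $E=\{(\theta,(x,t)):\theta\in\Theta,\,f_\theta(x)>t\}$. For each $D\in\mathcal{D}$ that meets $\Theta$, put $l_D=\inf_{\theta\in D\cap\Theta}f_\theta$ and $u_D=\sup_{\theta\in D\cap\Theta}f_\theta$. Let $\cG$ consist of $\cF$ and all these functions. The bands $\{(x,t):l_D(x)<t<u_D(x)\}$ form a definable family and hence a VC class.

Equip $\{(x,t):|t|\le F(x)\}$ with the probability measure $Q(dx)\,dt/(2QF)$. By the VC inequality, there are $N\le M\eta^{-2}$ points $z_i$ such that every band of probability greater than $\eta/2$ contains one of them. Take the cover that the claim provides for these points. If $D$ belongs to this cover, its band contains no $z_i$, since otherwise $1_E(\cdot,z_i)$ would not be constant on $D$. Thus $Q(u_D-l_D)\le\eta\,QF$.
\end{proof}

\begin{lemma}\label{l:max}
Let $\cH$ be a definable class with a finite Borel envelope $F\ge1$, and let $\cH_0\subseteq\cH$ be finite. Let $(\Gamma_k^+,\Gamma_k^-,H_k)$ be iid, where $\Gamma_k^\pm$ are finite sums of point masses with $\Gamma_k^\pm F\le H_k$, and $\Vert H_1\Vert_2\le b$. Put $\Gamma_k=\Gamma_k^+-\Gamma_k^-$ and
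\[
\Delta_n=n^{-1/2}\,\ev\max_{N\le n}\max_{h\in\cH_0}\biggl|\sum_{k=1}^N(\Gamma_kh-\ev\Gamma_kh)\biggr|.
\]
\begin{compactenum}[\upshape(i)]
\item $\Delta_n\le Mb$, where $M$ depends only on $\cH$.
\item If also $H_1\le q$ with $q\ge1$ and $\max_{h\in\cH_0}\Vert\Gamma_1h\Vert_2\le\sigma$, then $\Delta_n\le M(\sigma^{1/2}+qn^{-1/6})$, where $M$ depends only on $\cH$ and $b$.
\end{compactenum}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:max}]
By symmetrization and L\'evy's inequality, the maximum over $N$ can be replaced by $N=n$ at the cost of a factor of four. Apply Lemma \ref{l:brackets} to $Q=\ev\bigl(H_1(\Gamma_1^++\Gamma_1^-)\bigr)$, which we may assume to be nonzero and which satisfies $QF\le2b^2$. A bracket $[l,u]$ for $h$ gives the bracket $[\Gamma_1^+l-\Gamma_1^-u,\ \Gamma_1^+u-\Gamma_1^-l]$ for $\Gamma_1h$. Its width is $(\Gamma_1^++\Gamma_1^-)(u-l)\le4H_1$, so the second moment of the width is at most $4Q(u-l)\le8\eta b^2$. The variables $\Gamma_1h$ are therefore covered by $M\eta^{-2v}$ brackets of $L^2$ size $\eta b$.

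Let $\mathcal{J}(\delta)$ be the integral from $0$ to $\delta$ of the square root of one plus the logarithm of their $L^2$ bracketing numbers. Corollary 19.35 of \citet{vandervaart1998} gives $\Delta_n\le M\mathcal{J}(2b)\le Mb$. For (ii), we may assume $\sigma\le2b$. His Lemma 19.36 gives
\[
\Delta_n\le M\mathcal{J}(\delta)\bigl(1+q\,\mathcal{J}(\delta)\,\delta^{-2}n^{-1/2}\bigr)\qquad\text{for }\delta>\sigma.
\]
Take $\delta=\sigma+n^{-1/3}$ and use $\mathcal{J}(\delta)\le M\delta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Both parts use a contiguity argument. Let $g\ge0$ be bounded with $\ev g(\varepsilon_0)^2=1$, and put $\bar g=\ev g(\varepsilon_0)\in(0,1]$. Let $(\eta_i)$ be iid with density $g/\bar g$ with respect to the law of $\varepsilon_0$. Let $\omega_1,\dots,\omega_n$ be iid Bernoulli with mean $\bar g/\sqrt n$. Take these variables independent of each other and of the innovations. Replace $\varepsilon_i$ by $\eta_i$ whenever $\omega_i=1$, and write $\tilde\xi_i$ and $\tilde\nu_nf$ for the results, still centered at $\pi f$.

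The likelihood ratio of the new innovations is $\prod_{i=1}^n\bigl(1+(g(\varepsilon_i)-\bar g)/\sqrt n\bigr)$. Its second moment is at most $e$, so $\prob(|\tilde\nu_nf|>b)^2\le e\,\prob(|\nu_nf|>b)$. If $\nu_nf$ is bounded in probability, there is consequently a $b$ with
\begin{equation}\label{eq:contig}
\prob\bigl(|\nu_nf-\tilde\nu_nf|>b\bigr)\le1/2\qquad\text{for all $n$ and all $g$.}
\end{equation}

(i) Let $f(x)=(1-|x|/t)^+$, with $t$ so large that $\pi f>0$. Put $\lambda(u)=\log(1+|u|)$ and $\langle u\rangle=\min\{1,|u|\}$. Then $\sum_{j\ge0}\langle A^ju\rangle^{1/2}\le M(1+\lambda(u))$. The variables
\[
D_i=\sum_{j\ge0}\Bigl(f(\xi_{i+j})-f\bigl(\xi_{i+j}+A^j(\eta_i-\varepsilon_i)\bigr)\Bigr)
\]
are therefore stationary, ergodic, and integrable. For any finitely many vectors $u_i$, separating the longest one shows that
\[
\Bigl|f\Bigl(x+\sum_iu_i\Bigr)-f(x)-\sum_i\bigl(f(x+u_i)-f(x)\bigr)\Bigr|\le M\sum_{i\ne i'}\langle u_i\rangle^{1/2}\langle u_{i'}\rangle^{1/2}.
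\]
Use this with $x=\xi_j$ and the independent vectors $u_i=\omega_iA^{j-i}(\eta_i-\varepsilon_i)$, $1\le i\le j$, whose sum is $\tilde\xi_j-\xi_j$. For fixed $g$, the right-hand side has mean $O(1/n)$ uniformly in $j\le n$. The terms of $\sum_{i\le n}\omega_iD_i$ with $i+j>n$ have total $L^1$ norm at most
\[
Mn^{-1/2}\sum_{0\le k<n}\sum_{j>k}\ev\langle A^j(\eta_0-\varepsilon_0)\rangle=o(\sqrt n).
\]
Hence
\begin{equation}\label{eq:shift}
\nu_nf-\tilde\nu_nf=n^{-1/2}\sum_{i=1}^n\omega_iD_i+o_p(1)\to_p\bar g\,\ev D_0.
\end{equation}
The limit follows by truncating $D_i$ and applying the ergodic theorem and Chebyshev's inequality conditionally on $(D_i)$.

To bound $\ev D_0$ from below, condition on $\eta_0=\eta$. We have $|\xi_j-A^j\varepsilon_0|\le\sum_{k\ge0}|A^k\varepsilon_{j-k}|$, and the law of this sum does not depend on $j$. There is thus a $t'$ such that the $j$th term of $D_0$ has conditional mean at least $\pi f/2$ whenever $|A^j\eta|\ge t'$. Let $J$ be the first $j$ with $|A^j\eta|<t'$. Since $A$ is invertible, $J\ge c'\lambda(\eta)-M$ for some $c'>0$. The terms with $j\ge J$ contribute at most $M\sum_{j\ge J}(|A^j\eta|+\ev\langle A^j\varepsilon_0\rangle)\le M$ in absolute value. None of these constants depends on $g$, so
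\[
\bar g\,\ev D_0\ge(c'\pi f/2)\,\ev g(\varepsilon_0)\lambda(\varepsilon_0)-M.
\]
Take $g$ proportional to $\lambda1\{\lambda\le y\}$. Then $\ev g(\varepsilon_0)\lambda(\varepsilon_0)=\Vert\lambda(\varepsilon_0)1\{\lambda(\varepsilon_0)\le y\}\Vert_2$, which tends to infinity with $y$. For large $y$, \eqref{eq:shift} contradicts \eqref{eq:contig}.

(ii) Divide $\{0,1,\dots\}$ into consecutive intervals $I_1,I_2,\dots$ of even lengths $m_k$. Put $B_{i,k}=\sum_{j\in I_k}\varepsilon_{i-j}$ and $p_k=\prod_{l\le k}\prob(B_{0,l}=0)$. Since $\prob(B_{0,k}=0)$ is of order $m_k^{-1/2}$, the lengths can be chosen successively so that $m_kp_k\to\infty$. Set $a_j=c_k$ on $I_k$, where $0<c_k\le\min_{j\in I_k}b_j$ and $c_k>\sum_{l>k}m_lc_l$. Then $\xi_i$ has the sign of the first nonzero $B_{i,k}$. It also determines the entire sequence $(B_{i,k})_{k\ge1}$, so its law has no atoms.

Take $g(e)=\sqrt2\,1\{e=1\}$, so that $\eta_i=1$ and $\tilde\xi_i\ge\xi_i$ for all $i$. Fix $k$. For $m_1+\dots+m_k\le i\le n$, let $E_i$ be the event that
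\[
B_{i,1}=\dots=B_{i,k}=0>B_{i,k+1}
\]
and that $\omega_{i-j}=1$ for some $j\in I_k$ with $\varepsilon_{i-j}=-1$. On $E_i$ we have $\xi_i<0<\tilde\xi_i$. Because $\prob(B_{0,k+1}<0)\ge1/4$, the limit of $\sqrt n\,\prob(E_i)$ is at least $\bar g\,m_kp_k/8$. The events $E_i$ have a fixed finite range of dependence, so the number of them that occur has variance $O(\sqrt n)$. It follows that
\[
\tilde\nu_nf-\nu_nf\ge n^{-1/2}\sum_i1_{E_i}\ge\bar g\,m_kp_k/8-o_p(1).
\]
For large $k$, this contradicts \eqref{eq:contig}.
\end{proof}

\end{document}
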